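\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sR}{\mathscr{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\sv}{\mathsf{v}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pred}{\mathsf{pred}}
\newcommand{\est}{\mathsf{est}}
\newcommand{\ins}{\mathsf{in}}
\newcommand{\ci}{\mathsf{ci}}
\newcommand{\CI}{\mathrm{CI}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
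\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title[Beating cross-validated Ridge]{The Volume of Signals on Which Cross-Validated Ridge Can Be Beaten in Gaussian Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{confidence interval, cross validation, random coding, ridge regression, superefficiency}

\begin{abstract}
Han and Xu showed that when the dimension $n$ is proportional to the sample size, cross-validation tunes the Ridge estimator optimally for three $\ell_2$ risks and for the length of debiased confidence intervals. Their optimality is relative to the Ridge path, and it holds for all signals in the unit ball outside a set of small volume.

We determine how far arbitrary procedures can improve on these guarantees. The design is Gaussian with known, well-conditioned covariance, and the noise is Gaussian with known variance of order one. Intervals must be honest, that is, they must cover uniformly in the signal. For each of the four criteria and each nondegenerate target level, we find the exact exponential rate of the largest volume of signals on which one procedure attains the level with probability tending to one. The rate has a variational formula, which is explicit for isotropic designs. It is attained, in exponential time, by decoding a random code and running a generalized Ridge regression centered at the decoded word.

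In particular, no estimator and no honest interval beats cross-validated Ridge by a small fixed $\eps$ on more than a fraction $e^{-n\eps^2/C}$ of the ball. The order $\eps^2$ is sharp in general.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\subsection{Overview}
We observe $(X,Y)$ from the linear model
\begin{equation}\label{eq:model}
Y=X\mu_0+\xi,\qquad X=Z\Sigma^{1/2}\in\R^{m\times n},
\end{equation}
where $Z$ has i.i.d.\ standard normal entries and $\xi\sim\cN(0,\sigma^2I_m)$ is independent of $Z$. The ratio $\phi\equiv m/n$, the variance $\sigma^2$ and the eigenvalues of $\Sigma$ are of order one. The signal $\mu_0$ lies in the unit ball $B_n(1)$.

Han and Xu \cite{HX} characterized the distribution of the Ridge estimators
\[
\hat\mu_\eta=X^\top(XX^\top+n\eta I_m)^{-1}Y
\]
uniformly in $\eta$, for a class of models that contains \eqref{eq:model}. They deduced that the cross-validated $\eta$ minimizes four criteria at once: the prediction, estimation and in-sample risks, and the length of debiased confidence intervals. The minimum is taken along the Ridge path. The conclusion holds for `most' signals, where the size of a set $A\subset B_n(1)$ is measured by
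\[
\sv(A)\equiv \vol(A)/\vol(B_n(1)).
\]

Other procedures do better at some signals, for instance at very sparse ones, or at those close to a prior guess. How much room is left by \cite{HX} is therefore a question about volume:
\begin{quote}
\emph{Given a level $t$ below the one reached by cross-validated Ridge, how large can $\sv(A)$ be if a single procedure attains $t$ at every $\mu_0\in A$?}
\end{quote}
We answer this question up to a factor $e^{o(n)}$ for all four criteria. Procedures may use $\Sigma$ and $\sigma^2$, and there is no computational constraint.

\subsection{The volume exponent}
Take first $\Sigma=I_n$ and the prediction risk. At most signals, cross-validated Ridge has risk close to the positive root $R_*$ of $R^2+(\sigma^2+\phi-1)R=\sigma^2$. For fixed $t\in(0,R_*)$, the largest possible volume is
\begin{equation}\label{eq:intro}
\sv(A)=\exp\bigg\{-\frac n2\int_t^{R_*}\Big(\frac1x-\frac{\phi x}{(\sigma^2+x)^2}\Big)\,\mathrm dx+o(n)\bigg\}.
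\end{equation}
The same volume is extremal for the in-sample risk at level $\phi\sigma^2t/(\sigma^2+t)$. It is also extremal for honest $(1-\alpha)$-intervals for a coordinate of $\mu_0$ whose length is at most $2z_{\alpha/2}\{(\sigma^2+t)/m\}^{1/2}$ with probability tending to one. Theorems \ref{thm:lower} and \ref{thm:example} give the exponents for general $\Sigma$.

The obvious way to beat Ridge is to shrink toward a fixed guess, which succeeds on a small ball. This is exponentially far from optimal. For $\phi=\sigma^2=1$, it halves the risk on a ball of relative volume about $e^{-0.45n}$, whereas \eqref{eq:intro} gives about $e^{-0.31n}$. Our extremal sets consist of exponentially many small pieces, whose centers form a code that can just be decoded from $(X,Y)$.

\subsection{Cross-validation: optimality beyond the Ridge path}
The exponent is positive at every level below that of Ridge. Hence, in the model \eqref{eq:model} and for most signals, the risks obtained in \cite{HX} cannot be improved by any estimator, and the lengths obtained there cannot be improved, with probability tending to one, by any honest interval (Corollary \ref{cor:most}). An improvement by $\eps$ costs an exponent of at least $\eps^2/C$. For the prediction risk, the cost is of order $\eps$ when $\Sigma=I_n$ and can be of order $\eps^2$ otherwise.

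The simultaneous optimality found in \cite{HX} also persists in part at smaller volumes. For every $\Sigma$, one set is extremal at once for the prediction risk, the in-sample risk and the interval length.

\subsection{Further literature}

\subsubsection{Relation to optimality theory}
Le Cam \cite{LC} proved that in regular parametric models superefficiency occurs only on null sets. Information-theoretic versions for cumulative logarithmic loss appear in \cite{MF,BH}. In \eqref{eq:model} the superefficiency sets have positive volume, and we compute its exponential rate.

Dicker \cite{Dic} proved that Ridge is asymptotically minimax over spheres for isotropic Gaussian designs. For the three risks, the Bayes property of Ridge and Gaussian concentration already give some exponential bound on the exceptional volume. This gives neither the exponent nor a statement about intervals. Recent work gives a root-$n$ guarantee for generalized cross-validation \cite{SD} and characterizes when Ridge is optimal among spectral filters \cite{SKD}. Both compare within a fixed family of estimators.

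For inference, \cite{BZ23,CMW} construct intervals under Gaussian designs with known covariance. Minimax rates are studied in \cite{CG} under sparsity and in \cite{Lu} for unknown covariance. Our concern is the leading constant. We are not aware of an earlier determination of the volume exponent in \eqref{eq:model} for any of the four criteria.

\subsubsection{Relation to information theory and mean-field asymptotics}
Our example is a superposition code in the sense of Cover \cite{Cov}. The closest earlier result that we know is due to Bustin and Shamai \cite{BS}. They showed that such codes optimally trade rate against mean squared error in the scalar Gaussian channel. That problem has no random design and no coverage constraint.

Our lower bound needs a relation between the in-sample and prediction errors of a posterior mean. For i.i.d.\ priors, such relations are part of the proofs of the replica formula in \cite{RP,BMDK}. We need a version that holds in probability for a prior with no product structure, together with a debiasing identity for the same prior. We derive both from Stein-type identities of Bellec and Zhang \cite{BZ21} and Bellec \cite{Bel}. Other borrowed devices are credited where they are used.

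\subsection{Organization}
Section \ref{sec:main} states the lower bound and the matching example, and Section \ref{sec:cv} applies them to Ridge(less) estimators. Section \ref{sec:outline} outlines the proofs, which occupy Sections \ref{sec:prelim}--\ref{sec:last}.

\subsection{Notation}
We write $x\cdot y$ and $\|x\|$ for the Euclidean inner product and norm. For $x\in\R^n$, let $\av(x)\equiv n^{-1}\sum_jx_j$. Other functions of vectors, and inequalities between them, act coordinatewise. The standard normal distribution function is $\Phi$, and $z_\alpha\equiv\Phi^{-1}(1-\alpha)$. The density of $\cN(0,M)$ is $\varphi_M$.

Model parameters, sets, levels and procedures may all depend on $n$. Limits are taken as $n\to\infty$ with $K,\alpha,\delta,\eps$ fixed. The letter $C$ denotes constants that depend only on $K$ in Assumption \ref{as}. For vectors, $o_P$ and $O_P$ refer to the norm.

\section{The volume of superefficiency}\label{sec:main}

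\subsection{Some definitions}
Procedures may be randomized and may depend on $(\Sigma,\sigma^2)$. For an estimator $\hat\mu$, let
\[
L^{\pred}\equiv\|\Sigma^{1/2}(\hat\mu-\mu_0)\|^2,\qquad L^{\est}\equiv\|\hat\mu-\mu_0\|^2,\qquad L^{\ins}\equiv n^{-1}\|X(\hat\mu-\mu_0)\|^2 .
\]
Fix $\alpha\in(0,1)$. An interval $\CI$ for a deterministic contrast $e\cdot\mu_0$, with $e\ne0$, is \emph{honest} if
\[
\liminf_n\inf_{\mu_0\in B_n(2)}\Prob_{\mu_0}(e\cdot\mu_0\in\CI)\ge1-\alpha .
\]
Its loss is the normalized squared length
\[
L^{\ci}\equiv\frac{n|\CI|^2}{4z_{\alpha/2}^2\,e^\top\Sigma^{-1}e}.
\]
For the intervals of \cite{HX}, this is their estimated effective noise variance $\hat\gamma_\eta^2$.

Below, $\#$ ranges over $\{\pred,\est,\ins,\ci\}$. A \emph{procedure} is an estimator in the first three cases and an honest interval in the last. It \emph{attains level $t$ on} a measurable set $A\subset B_n(1)$ if
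\begin{equation}\label{eq:attain}
\inf_{\mu_0\in A}\Prob_{\mu_0}(L^\#\le t)\to1 .
\end{equation}

\subsection{Working assumption}
Let $\lambda=(\lambda_1,\dots,\lambda_n)$ be the eigenvalues of $\Sigma$. The following is in force throughout, except in Proposition \ref{prop:noiseless}.

\begin{assumption}\label{as}
The data follow the Gaussian model \eqref{eq:model}. For some fixed $K>1$, all of $\phi,\sigma^2,\lambda_1,\dots,\lambda_n$ lie in $[1/K,K]$.
\end{assumption}

\subsection{The fixed point equation and the exponent}
A \emph{profile} is a vector $p\in[0,\infty)^n$. It stands for a Gaussian prior under which the coordinates of $\sqrt n\,\Sigma^{1/2}\mu_0$ in the eigenbasis of $\Sigma$ are independent with variances $p_j$. Let $u_p$ be the unique positive solution of
\begin{equation}\label{eq:fpe}
\phi=\sigma^2u+\av\Big(\frac{up}{1+up}\Big),
\end{equation}
and let $c_p\equiv p/(1+u_pp)$. The losses associated with $p$ are
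\begin{align*}
\sR^{\pred}(p)&\equiv\av(c_p)=\phi/u_p-\sigma^2,& \sR^{\est}(p)&\equiv\av(c_p/\lambda),\\
\sR^{\ins}(p)&\equiv\phi\sigma^2-\sigma^4u_p,& \sR^{\ci}(p)&\equiv1/u_p .
\end{align*}
We write $\sR_*^\#\equiv\sR^\#(\lambda)$. These are the losses of cross-validated Ridge; see Section \ref{sec:cv}. The smallest values are $\sR^\#(0)$, equal to $0$ for the three risks and to $\sigma^2/\phi$ for intervals.

The mutual information per coordinate associated with $p$ is
\begin{equation}\label{eq:I}
\sI(p)\equiv\min_{v>0}\Big\{\tfrac12\av\log(1+vp)+\Psi(v)\Big\},\qquad
\Psi(v)\equiv\tfrac12\Big(\sigma^2v-\phi-\phi\log\frac{\sigma^2v}{\phi}\Big).
\end{equation}
Differentiation shows that the minimum is at $v=u_p$.

Call a pair of profiles $(p,s)$ \emph{admissible} if $0<p\le s$ and $\av(s/\lambda)\le1$. Define
\begin{align*}
\sJ(p,s)&\equiv\tfrac12\av\log(\lambda/p)-\big\{\sI(s)-\sI(p)\big\},\\
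\cE^\#(t)&\equiv\inf\big\{\sJ(p,s):(p,s)\text{ admissible},\ \sR^\#(p)\le t\big\}.
\end{align*}
The first term of $\sJ$ is the volume cost of one piece with profile $p$. The term in braces is the exponential rate of the number of pieces that the data can tell apart.

\begin{proposition}\label{prop:exponent}
Under Assumption \ref{as}, the following hold.
\begin{enumerate}
\item $\cE^\#$ is nonincreasing and vanishes on $[\sR_*^\#,\infty)$. For each $\delta>0$, it is $C\delta^{-2}$-Lipschitz on $[\sR^\#(0)+\delta,\infty)$.
\item For $0<\eps\le1/C$, we have $\cE^\#(\sR_*^\#-\eps)\ge\eps^2/C$. If $V$ is the empirical variance of the coordinates of $\lambda/(1+u_\lambda\lambda)^2$, then $\cE^{\pred}(\sR_*^{\pred}-\eps)\le C\eps^2/V$ for $0<\eps\le V/C$.
\item If $\Sigma=I_n$, then $\sR_*^{\pred}=R_*$ and
\[
\cE^{\pred}(t)=\frac12\int_t^{R_*}\Big(\frac1x-\frac{\phi x}{(\sigma^2+x)^2}\Big)\,\mathrm dx,\qquad0<t\le R_* .
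\]
\end{enumerate}
\end{proposition}

The losses $\sR^{\pred},\sR^{\ins},\sR^{\ci}$ are decreasing functions of $u_p$. So for every $\Sigma$,
\[
\cE^{\pred}(t)=\cE^{\ins}\Big(\frac{\phi\sigma^2t}{\sigma^2+t}\Big)=\cE^{\ci}\Big(\frac{\sigma^2+t}{\phi}\Big),
\]
and the three infima run over the same pairs.

\subsection{The lower bound and the matching example}

\begin{theorem}[Lower bound]\label{thm:lower}
Suppose Assumption \ref{as} holds, and let $t\ge\sR^\#(0)+\delta$ for a fixed $\delta>0$. If a procedure attains level $t$ on $A$, then
\begin{equation}\label{eq:main}
\sv(A)\le\exp\big\{-n\,\cE^\#(t)+o(n)\big\}.
\end{equation}
For $\#\in\{\pred,\est,\ins\}$, it suffices that the infimum in \eqref{eq:attain} stay bounded away from zero.
\end{theorem}

\begin{theorem}[Example]\label{thm:example}
Suppose Assumption \ref{as} holds. Let $(p,s)$ be admissible and fix $\eps>0$. For all large $n$ there are a set $A\subset B_n(1)$, an estimator, and a randomized interval for each contrast $e$, with the following properties.
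\begin{enumerate}
\item $\sv(A)\ge\exp\{-n(\sJ(p,s)+\eps)\}$.
\item Each interval has coverage at least $1-\alpha$ at every $\mu_0\in\R^n$.
\item Uniformly in $\mu_0\in A$ and $e$, with probability tending to one, $L^\#\le\sR^\#(p)+\eps$ for all four $\#$.
\end{enumerate}
If $p=s=\lambda$, one may take $\sv(A)\to1$, with $\hat\mu_{\sigma^2}$ as the estimator.

Consequently, for every $\#$ and $t$ as in Theorem \ref{thm:lower}, some procedure attains level $t$ on a set for which \eqref{eq:main} is an equality.
\end{theorem}

\begin{remark}
The guarantee in \cite{HX} concerns coverage averaged over coordinates. The case $p=s=\lambda$ above shows that the same length is available with honest coverage. We make no claim about intervals with only averaged coverage, or about expected length. For Gaussian means, each of these relaxations is known to permit shorter intervals \cite{AKP,Pra}.
\end{remark}

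\section{Cross-validation: optimality beyond the Ridge path}\label{sec:cv}

\subsection{Optimality among all procedures}
For $p=\lambda$, equation \eqref{eq:fpe} is the equation of \cite{HX} for the effective regularization $\tau=1/u$ at $\eta=\sigma^2$. This $\eta$ is their optimal regularization for signals of norm one. Nearly all of the volume of $B_n(1)$ has norm $1-o(1)$. So by \cite[Proposition 2.1, Theorem 3.3 and Section 4]{HX}, generalized cross-validation gives
\[
L^\#=\sR_*^\#+o_P(1)\qquad\text{for all four }\#,
\]
on a set of relative volume tending to one. Our proofs do not use this identification.

\begin{corollary}\label{cor:most}
Suppose Assumption \ref{as} holds and $0<\eps\le1/C$. For all large $n$, the following sets have relative volume at most $e^{-n\eps^2/C}$.
\begin{enumerate}
\item For any estimator, $\#\in\{\pred,\est,\ins\}$ and fixed $\delta>0$: the signals with $\Prob_{\mu_0}(L^\#\le\sR_*^\#-\eps)\ge\delta$.
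\item For any honest interval and any $\delta_n\to0$: the signals with $\Prob_{\mu_0}(L^{\ci}\le\sR_*^{\ci}-\eps)\ge1-\delta_n$.
\end{enumerate}
\end{corollary}

By Proposition \ref{prop:exponent}-(2) and Theorem \ref{thm:example}, the order $\eps^2$ is sharp for the prediction risk whenever $V$ is bounded away from zero.

\subsection{The Ridgeless interpolator}
When $\sigma^2=0$, $\Sigma=I_n$ and $\phi<1$, the Ridgeless interpolator has risk $1-\phi+o_P(1)$ at signals of norm one. Formula \eqref{eq:intro} extends to this case.

\begin{proposition}\label{prop:noiseless}
In \eqref{eq:model}, let $\Sigma=I_n$, $\sigma^2=0$ and $\phi\to\phi_0\in(0,1)$. Fix $t\in(0,1-\phi_0)$. If an estimator attains prediction level $t$ on $A$, then
\[
\sv(A)\le\Big(\frac{t}{1-\phi_0}\Big)^{(n-m)/2}e^{o(n)}.
\]
Equality holds for some estimator and some $A$.
\end{proposition}

\section{Proof outlines}\label{sec:outline}

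\subsection{Reparametrization and further notation}
By rotation invariance we take $\Sigma=\diag(\lambda)$. Put $\theta\equiv\Sigma^{1/2}\mu_0$, so that $Y=Z\theta+\xi$. We regard sets of signals as subsets of the ellipsoid $\Theta\equiv\Sigma^{1/2}B_n(1)\subset B_n(\sqrt K)$, which preserves relative volume. After rescaling, an interval for $e\cdot\mu_0$ becomes an interval for $a\cdot\theta$ with $\|a\|=1$, and $L^{\ci}=n|\CI|^2/(4z_{\alpha/2}^2)$.

For a positive profile $p$, with $P=\diag(p)$, define
\[
\Omega_p\equiv\sigma^2I_m+\frac{ZPZ^\top}n,\qquad \Gamma_p\equiv\Big(nP^{-1}+\frac{Z^\top Z}{\sigma^2}\Big)^{-1},\qquad \mathsf h(p)\equiv\frac12\sum_j\log\frac{2\pi\mathrm e\,p_j}{n}.
\]
Under the prior $\cN(0,P/n)$, these are the covariance of $Y$ given $Z$, the posterior covariance, and the prior entropy. Stirling's formula and the definition of $\sJ$ give
\begin{equation}\label{eq:volume}
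\log\vol\Theta=\mathsf h(\lambda)+O(\log n),\qquad n\sJ(p,s)=\mathsf h(\lambda)-\mathsf h(p)+n\sI(p)-n\sI(s).
\end{equation}

\subsection{Outline for Theorem \ref{thm:lower}}
We place the uniform prior on $A$ and reveal $o(n)$ nats of side information, which makes the posterior covariance small in Frobenius norm. Let $s$ be the energy profile of $A$. Let $p$ be a profile whose Gaussian posterior has the same blockwise variances as the actual posterior. Integration by parts in the rows of $Z$ shows that the in-sample variances then also agree. Integration by parts in the columns shows that we may take $p\le s$.

The posterior entropy now lies between $\log\vol A-n\sI(s)$ and $\mathsf h(p)-n\sI(p)$, up to $o_P(n)$. This bounds the volume. For intervals, we show in addition that the experiment for one contrast is locally mixed normal with information close to $u_p$.

\subsection{Outline for Theorem \ref{thm:example}}
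We draw about $e^{n(\sI(s)-\sI(p))}$ centers with profile $s-p$ and surround each with a piece of profile $p$. The data identify the center, and the remaining problem is Gaussian. Inverting a conditional randomization test gives intervals that remain valid even when decoding fails.

\section{Proof preliminaries}\label{sec:prelim}

\subsection{Stability and monotonicity}

\begin{lemma}\label{lem:elem}
Let $p$ be a profile with $\av(p)\le3K$. Then $1/C\le u_p\le C$, and the following hold.
\begin{enumerate}
\item If $v\in[1/(2K^2),K^2]$ solves \eqref{eq:fpe} up to an additive error of size $\Delta$, then
\[
|v-u_p|+\|p/(1+vp)-c_p\|_\infty\le C\Delta .
\]
\item If $0<p'\le p$ and $0<s'\le s$, then $\sR^\#(p')\le\sR^\#(p)$ and
\[
\sJ(p',s')\le\sJ(p,s)+\tfrac12\av\log(p/p')+\tfrac12\av\log(s/s').
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The right side of \eqref{eq:fpe} vanishes at $u=0$, and its derivative lies in $[\sigma^2,\sigma^2+\av(p)]$. This gives the bounds on $u_p$ and on $|v-u_p|$. Also $|p/(1+vp)-c_p|\le|v-u_p|/(vu_p)$, which proves (1).

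For (2), we have $u_{p'}\ge u_p$, and hence $c_{p'}\le c_p$. By \eqref{eq:I}, $\sI(p')\le\sI(p)$. Since $(1+vs)/(1+vs')\le s/s'$, also $\sI(s)-\sI(s')\le\frac12\av\log(s/s')$.
\end{proof}

\subsection{Deterministic equivalents}
The next lemma is classical for bounded profiles; see \cite{TV}. We give the proof because we assume only a bound on $\av(p)$.

\begin{lemma}\label{lem:rmt}
For deterministic positive profiles with $\av(p)\le3K$,
\begin{gather*}
\tfrac1n\tr\Omega_p^{-1}=u_p+o_P(1),\qquad \max_j|n(\Gamma_p)_{jj}-c_{p,j}|=o_P(1),\\
\tfrac1{2n}\log\det(\Omega_p/\sigma^2)=\sI(p)+o_P(1).
\end{gather*}
\end{lemma}

\begin{proof}
Let $Z_j$ be the $j$-th column of $Z$. Put $\tilde u=\frac1n\tr\Omega_p^{-1}$ and
\[
\tilde u_j=\tfrac1nZ_j^\top(\Omega_p-p_jZ_jZ_j^\top/n)^{-1}Z_j .
\]
The inverse here is independent of $Z_j$ and has norm at most $\sigma^{-2}$. Its trace differs from $n\tilde u$ by at most $\sigma^{-2}$. Concentration of Gaussian quadratic forms therefore gives $\max_j|\tilde u_j-\tilde u|=o_P(1)$. Moreover $\tilde u\ge m^2/(n\tr\Omega_p)\ge1/C$ with probability tending to one. The identity $\tr(\Omega_p^{-1}\Omega_p)=m$ and the Sherman--Morrison formula give
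\[
\phi=\sigma^2\tilde u+\frac1n\sum_j\frac{p_j\tilde u_j}{1+p_j\tilde u_j},\qquad n(\Gamma_p)_{jj}=\frac{p_j}{1+p_j\tilde u_j}.
\]
The fractions are Lipschitz in $\tilde u_j$ on $[1/C,\infty)$, uniformly in $p_j$. The first two claims now follow as in Lemma \ref{lem:elem}-(1).

Next let the noise variance be a variable $x\ge\sigma^2$. The derivatives of $\frac1{2n}\log\det(\Omega_p/x)$ and $\sI(p)$ in $x$ are $\frac12(\tilde u-\phi/x)$ and $\frac12(u_p-\phi/x)$. By the first part, their difference tends to zero in $L^1$, uniformly on $[\sigma^2,M]$ for fixed $M$. At $x=M$ both functions are nonnegative with mean at most $C/M$. Integrate and let $M\to\infty$.
\end{proof}

\subsection{Functions of low influence}
We use the second order Stein formula \cite{BZ21} in the following form. If $g$ is standard Gaussian and $h$ is a $C^1$ vector field with $\E\|h\|^2+\E\|\nabla h\|_F^2<\infty$, then
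\begin{equation}\label{eq:stein}
\E(g\cdot h-\tr\nabla h)^2\le\E\|h\|^2+\E\|\nabla h\|_F^2 .
\end{equation}
The next lemma is a variant of a chi-square type bound of Bellec \cite{Bel}.

\begin{lemma}\label{lem:influence}
Let $g_1,\dots,g_N\sim\cN(0,I_k)$ and a random element $\omega$ be independent. Let $f=f(g_1,\dots,g_N,\omega)\in\R^k$ be $C^1$ in the $g_j$, with Jacobians $\nabla_jf$. Suppose that, as $N\to\infty$,
\[
\E\|f\|^8=O(1),\qquad\sum_j\E\|\nabla_jf\|_F^2=o(N).
\]
Put $\zeta_j\equiv g_j\cdot f-\tr\nabla_jf$. Then for deterministic $T\subset\{1,\dots,N\}$ and $x=x(\omega)\in\R^N$ with $\|x\|\le C$,
\[
\sum_{j\in T}\zeta_j^2=|T|\,\|f\|^2+o_P(N),\qquad x\cdot\zeta=o_P(\sqrt N).
\]
\end{lemma}

\begin{proof}
The second claim follows from \eqref{eq:stein} for the field $(x_jf)_{j\le N}$ on $\R^{kN}$.

For the first, let $d_j=\E\|\nabla_jf\|_F^2$, so that $\sum_j(d_j+\sqrt{d_j})=o(N)$. Let $\E_j$ integrate out $g_j$, and put $f_j=\E_jf$. The Gaussian Poincar\'e inequality gives $\E\|f-f_j\|^2\le d_j$. Applying \eqref{eq:stein} to $f-f_j$ in the variable $g_j$ gives $\E(\zeta_j-g_j\cdot f_j)^2\le2d_j$. It therefore suffices to show that $\sum_{j\in T}U_j=o_P(N)$, where
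\[
U_j=(g_j\cdot f_j)^2-\|f_j\|^2 .
\]
For $l\ne j$, define $U_{jl}$ in the same way with $\E_lf_j$ in place of $f_j$. Since $U_{jl}$ does not depend on $g_l$ and $\E_lU_l=0$, we have $\E U_{jl}U_l=0$. The vectors $y_\pm=f_j\pm\E_lf_j$ are independent of $g_j$, and
\[
U_j-U_{jl}=(g_j\cdot y_-)(g_j\cdot y_+)-y_-\cdot y_+,\qquad\E\|y_-\|^2\le d_l .
\]
H\"older's inequality with exponents $(2,4,4)$ gives $|\E U_jU_l|=O(\sqrt{d_l})$. As $\E U_j^2=O(1)$, we obtain $\E(\sum_{j\in T}U_j)^2=o(N^2)$.
\end{proof}

\section{Properties of the exponent: Proof of Proposition \ref{prop:exponent}}

\noindent(2). Let $(p,s)$ be admissible. Write $u=u_p$, $c'=s/(1+us)$ and $y=s/\lambda$. Taking $v=u$ in the formula for $\sI(s)$ gives
\[
2\sJ(p,s)\ge-\av\log y+\av\log(c'/c_p).
\]
Since $\av(y)\le1$, the Cauchy--Schwarz inequality gives
\[
-\av\log y\ge\av(y-1-\log y)\ge\av\big((\sqrt y-1)^2\big)\ge\tfrac14(\av|y-1|)^2 .
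\]
Since $c_p\le c'\le1/u$, we also have $\log(c'/c_p)\ge u(c'-c_p)\ge0$. Thus $\sJ\ge0$, and
\[
\av|c_p-\lambda/(1+u\lambda)|\le C(\sJ+\sqrt{\sJ}).
\]
So $u$ solves the fixed point equation for $\lambda$ up to an error of this order. By Lemma \ref{lem:elem}-(1), $|\sR^\#(p)-\sR_*^\#|\le C(\sJ+\sqrt{\sJ})$. This proves the lower bound.

For the upper bound, put $q=\lambda/(1+u_\lambda\lambda)^2$. For $0<x\le1/(2K)$, let $p=s=\lambda\{1-x(q-\av q)\}$. This pair is admissible, and $\sJ(p,s)\le x^2V$. By concavity,
\[
\av\big(p/(1+u_\lambda p)\big)\le\av(c_\lambda)-xV .
\]
Hence $u_p\ge u_\lambda+xV/C$ and $\sR^{\pred}(p)\le\sR_*^{\pred}-xV/C$. Take $x=C\eps/V$.

\smallskip
\noindent(1). Monotonicity is clear, and $\sJ\ge0=\sJ(\lambda,\lambda)$ gives the second claim. Let $t'>t\ge\sR^\#(0)+\delta$, and let $(p,s)$ be admissible with $t<\sR^\#(p)\le t'$. Choose $x_0\in(0,1)$ with $\sR^\#(x_0p)=t$. As $u_{xp}$ decreases in $x$, we have $x\,\partial_xc_{xp}\ge c_{xp}^2/p$ for $x\le1$. On $[x_0,1]$, Cauchy--Schwarz gives
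\[
\av(c_{xp}^2/p)\ge(\av c_{xp})^2/K\ge\delta^2/C .
\]
The losses $\sR^{\ins}$ and $\sR^{\ci}$ are increasing bi-Lipschitz functions of $\sR^{\pred}\in[0,K]$. Hence $x\,\partial_x\sR^\#(xp)\ge\delta^2/C$ on $[x_0,1]$ in all four cases, and $\log(1/x_0)\le C\delta^{-2}(t'-t)$. The Lipschitz bound follows from $\sJ(x_0p,s)\le\sJ(p,s)+\frac12\log(1/x_0)$.

\smallskip
\noindent(3). Let $\lambda=\mathbf 1$. The equations $R=1/(1+u)=\phi/u-\sigma^2$ identify $\sR_*^{\pred}$ with $R_*$. Put $G(R)=-\frac12\log R+\Psi(\phi/(\sigma^2+R))$. By Jensen's inequality, every admissible pair satisfies
\[
-\tfrac12\av\log p+\sI(p)=-\tfrac12\av\log c_p+\Psi(u_p)\ge G(\sR^{\pred}(p)),\qquad\sI(s)\le\sI(\mathbf 1)=G(R_*).
\]
Both are equalities for constant $p$ and $s=\mathbf 1$, and such pairs realize every risk in $(0,R_*]$. Finally,
\[
-2G'(R)=\frac1R-\frac{\phi R}{(\sigma^2+R)^2}>0\quad\text{on }(0,R_*],
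\]
because $\phi R/(\sigma^2+R)\le u_{\mathbf 1}R_*<1$ there. Hence $\cE^{\pred}(t)=G(t)-G(R_*)$.\qed

\section{The lower bound: Proof of Theorem \ref{thm:lower}}\label{sec:lower}

\subsection{Localization of the prior}
We may assume $\vol A>0$ and $t\le\sR_*^\#$. Fix $\eps\in(0,1/2)$. Let $a$ be the unit contrast if $\#=\ci$, and any unit vector otherwise.

Partition the coordinates into nonempty blocks $T_1,\dots,T_B$, on each of which $\lambda$ varies by a factor of at most $1+\eps$. We can take $B$ bounded in terms of $\eps$ and $K$. Let $\Pi_b$ be the coordinate projection onto $T_b$, and let $\beta_b=|T_b|/n$.

Split $A$ into cells on which each $\|\Pi_b\theta\|^2$ lies in an interval $[\rho_b-1/n,\rho_b]$, and $a\cdot\theta$ lies in an interval $I$ of length $n^{-2}$. Polynomially many cells suffice. We may therefore replace $A$ by its largest cell. Define the block-constant profile
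\begin{equation}\label{eq:s}
s_b\equiv\rho_b/\beta_b+\eps .
\end{equation}
For large $n$, it satisfies $\av(s)\le3K$ and $\av(s/\lambda)\le1+C\eps$.

Let $\theta$ be uniform on $A$. We reveal side information
\[
Y'=\sqrt k\,\theta+g',\qquad g'\sim\cN(0,I_n).
\]
From now on `the data' are $(Z,Y,Y')$ and the randomization of the procedure. Let $\Gamma$ be the posterior covariance of $\theta$. The next lemma is the usual pinning argument; compare \cite{EAM}.

\begin{lemma}\label{lem:pin}
There is an integer $0\le k\le\sqrt n$ such that $\E\|\Gamma\|_F^2\le C/\sqrt n$.
\end{lemma}

\begin{proof}
Observing $Y'$ is equivalent to observing $k$ conditionally independent copies of $\theta+\cN(0,I_n)$. Let $\Gamma^{(k)}$ be the corresponding posterior covariance. Its trace is at most $K$. The best affine update from one more copy has conditional mean squared error
\[
\tr\big(\Gamma^{(k)}(I_n+\Gamma^{(k)})^{-1}\big)\le\tr\Gamma^{(k)}-\|\Gamma^{(k)}\|_F^2/(1+K).
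\]
The posterior mean does at least as well. Summing gives $\sum_{k\ge0}\E\|\Gamma^{(k)}\|_F^2\le K(1+K)$.
\end{proof}

Fix this $k$. Write $\langle\cdot\rangle$ for the average over a posterior draw $\vartheta$, and put
\[
w\equiv\theta-\vartheta,\qquad r\equiv Y-Z\vartheta=\xi+Zw .
\]
The posterior density on $A$ is proportional to
\begin{equation}\label{eq:gibbs}
\exp\big\{-\|r\|^2/(2\sigma^2)-\|g'+\sqrt k\,w\|^2/2\big\}.
\end{equation}
Bars denote posterior means and dots denote centered variables, as in $\dot w=w-\bar w$. Superscripts $1,2$ denote independent posterior draws.

The variable $D\equiv1+(\|Z\|_{\op}+\|\xi\|)/\sqrt n$ has bounded moments of all orders. For every $\vartheta\in A$ we have $\|w\|\le C$ and $\|r\|\le CD\sqrt n$. Furthermore,
\begin{equation}\label{eq:overlap}
\langle(\dot w^1\cdot\dot w^2)^2\rangle^{1/2}=\|\Gamma\|_F,\qquad\langle(\dot r^1\cdot\dot r^2)^2\rangle^{1/2}=\|Z\Gamma Z^\top\|_F\le nD^2\|\Gamma\|_F .
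\end{equation}

\begin{lemma}\label{lem:shell}
Let $Q\equiv\phi\sigma^2-\|\bar r\|^2/n$.
\begin{enumerate}
\item Each of the following has posterior mean square $o_P(1)$:
\[
\dot w\cdot w-\tr\Gamma,\qquad\|\Pi_b\dot w\|^2-\tr(\Pi_b\Gamma),\qquad\dot r\cdot r/n-Q,\qquad\|\dot r\|^2/n-Q .
\]
\item $\|\Pi_b\bar w\|^2=\tr(\Pi_b\Gamma)+o_P(1)$. Both $\|Z\bar w\|^2/n$ and $\tr(Z\Gamma Z^\top)/n$ equal $Q+o_P(1)$.
\item If a vector $\hat\theta$ and a matrix $M$ are functions of the data, and $\|M\|_{\op}=O_P(1)$, then $\|M(\hat\theta-\theta)\|^2\ge\|M\bar w\|^2-o_P(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1). The first two quantities have posterior mean zero. Each is the sum of $\|\vartheta\|^2$ or $\|\Pi_b\vartheta\|^2$, which is constant on $A$ up to $B/n$, and an affine function of $\vartheta$ with bounded gradient. The affine part has posterior variance at most $C\|\Gamma\|_F$.

The last two quantities are linear combinations of $(\|r\|^2-m\sigma^2)/n$ and $\bar r\cdot\dot r/n$. The pairs $(\vartheta,\text{data})$ and $(\theta,\text{data})$ have the same law, so $\E\langle(\|r\|^2-m\sigma^2)^2\rangle=2m\sigma^4$. Also $\langle(\bar r\cdot\dot r)^2\rangle\le Cn^2D^4\|\Gamma\|_F$.

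(2). The second and fourth quantities in (1) are functions of $(\vartheta,\text{data})$, so they are $o_P(1)$ at $\vartheta=\theta$. At that point $\dot w=-\bar w$ and $\dot r=-Z\bar w$. Finally, $\tr(Z\Gamma Z^\top)=\langle\|\dot r\|^2\rangle$.

(3). Let $d$ be the unit vector along $M(\hat\theta-\bar\vartheta)$, or $d=0$ if this vector vanishes. Projecting onto $d^\perp$ gives
\[
\|M(\hat\theta-\theta)\|^2\ge\|M\bar w\|^2-(d\cdot M\bar w)^2 .
\]
Given the data, the last square has mean at most $\|M\|_{\op}^2\|\Gamma\|_F$.
\end{proof}

\subsection{Mean-field identities for the posterior}
Define
\[
\hat u\equiv\frac{\phi}{\sigma^2+\tr\Gamma}\in[1/(2K^2),K^2].
\]
We do not need $\hat u$ to concentrate.

\begin{proposition}\label{prop:tap}
We have
\begin{align}
\|\bar r\|^2/n&=\sigma^4\hat u+o_P(1),\label{eq:row}\\
\tr(\Pi_b\Gamma)&\le\beta_b\,\frac{s_b}{1+\hat us_b}+o_P(1),\qquad b\le B.\label{eq:col}
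\end{align}
\end{proposition}

\begin{proof}
(\textbf{Step 1}: rows). Apply Lemma \ref{lem:influence} to the $m$ rows $g_i$ of $[Z,\xi/\sigma]$, with $\omega=(\theta,g')$ and $f=(\bar w,\sigma)$. Then $g_i\cdot f=\bar r_i$. Differentiating \eqref{eq:gibbs} gives
\[
\nabla_i\bar w=-\sigma^{-2}\big\langle r_i\,\dot w\,(w,\sigma)^\top\big\rangle .
\]
By \eqref{eq:overlap},
\[
\sum_i\|\nabla_if\|_F^2=\sigma^{-4}\big\langle(r^1\cdot r^2)(\dot w^1\cdot\dot w^2)(w^1\cdot w^2+\sigma^2)\big\rangle\le CnD^2\|\Gamma\|_F .
\]
This has mean $o(n)$, so the lemma applies. By Lemma \ref{lem:shell}-(1),
\[
\zeta=\bar r+\sigma^{-2}\langle(\dot w\cdot w)\,r\rangle=(1+\tr\Gamma/\sigma^2)\,\bar r+o_P(\sqrt n).
\]
On the other hand, $\|\zeta\|^2/m=\sigma^2+\|\bar w\|^2+o_P(1)=\sigma^2+\tr\Gamma+o_P(1)$. Comparing the two gives \eqref{eq:row}.

\smallskip
\noindent(\textbf{Step 2}: columns). Apply Lemma \ref{lem:influence} to the $n$ columns of $Z$, with $\omega=(\theta,\xi,g')$ and $f=\bar r/\sqrt n$. Now
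\[
\nabla_j\bar r=\bar w_jI_m-\sigma^{-2}\langle w_j\,\dot r\,r^\top\rangle,
\]
and therefore
\[
\sum_j\|\nabla_jf\|_F^2\le2\phi\|\bar w\|^2+\frac{2}{n\sigma^4}\big\langle(w^1\cdot w^2)(\dot r^1\cdot\dot r^2)(r^1\cdot r^2)\big\rangle\le C+CnD^4\|\Gamma\|_F .
\]
This again has mean $o(n)$. By Lemma \ref{lem:shell}-(1) and \eqref{eq:row}, the new vector $\zeta$ satisfies
\[
\sqrt n\,\zeta=Z^\top\bar r-m\bar w+\sigma^{-2}\langle(\dot r\cdot r)\,w\rangle=Z^\top\bar r-n\sigma^2\hat u\,\bar w+o_P(n).
\]
Thus the debiased posterior mean, which is a function of the data, obeys
\[
\theta^{\mathrm d}\equiv\bar\vartheta+\frac{Z^\top\bar r}{n\sigma^2\hat u}=\theta+\frac{\zeta}{\sqrt n\,\sigma^2\hat u}+o_P(1).
\]
Lemma \ref{lem:influence} with $T=T_b$ and $x=\Pi_b\theta$, together with \eqref{eq:row}, gives
\[
\|\Pi_b(\theta^{\mathrm d}-\theta)\|^2=\beta_b/\hat u+o_P(1),\qquad\Pi_b\theta\cdot(\theta^{\mathrm d}-\theta)=o_P(1).
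\]
Let $\kappa=\hat us_b/(1+\hat us_b)$. Since $\|\Pi_b\theta\|^2\le\beta_bs_b$,
\[
\|\Pi_b(\kappa\theta^{\mathrm d}-\theta)\|^2\le(1-\kappa)^2\beta_bs_b+\frac{\kappa^2\beta_b}{\hat u}+o_P(1)=\frac{\beta_bs_b}{1+\hat us_b}+o_P(1).
\]
By Lemma \ref{lem:shell}-(2),(3), the left side is at least $\tr(\Pi_b\Gamma)-o_P(1)$. This proves \eqref{eq:col}.
\end{proof}

\subsection{Bounds on the posterior entropy}

\begin{proposition}\label{prop:profile}
There is a random profile $p$ such that the following hold with probability tending to one.
\begin{enumerate}
\item $|\hat u-u_p|\le C\eps$.
\item For any given estimator, $L^\#\ge\sR^\#(p)-C\eps$ for $\#\in\{\pred,\est,\ins\}$.
\item $n^{-1}\log\sv(A)\le-\cE^\#(\sR^\#(p))+C\eps$ for all four $\#$.
\end{enumerate}
\end{proposition}

\begin{proof}
(\textbf{Step 1}: choice of $p$). For each block, consider the grid
\[
\{x\ge\eps:\ 1/x\in1/s_b+\eps\mathbb Z_{\ge0}\}.
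\]
It has at most $1+\eps^{-2}$ points. The largest is $s_b$, and the smallest is at most $2\eps$. At neighboring points, the values of $x/(1+\hat ux)$ differ by at most $\eps/\hat u^2$.

Let $p_b$ be the smallest grid point with $\beta_bp_b/(1+\hat up_b)\ge\tr(\Pi_b\Gamma)$. If there is none, let $p_b=s_b$. This defines a block-constant profile with $\eps\le p\le s$. Put $\hat c=p/(1+\hat up)$. By construction and \eqref{eq:col},
\begin{equation}\label{eq:match}
\tr(\Pi_b\Gamma)-o_P(1)\le\beta_b\hat c_b\le\tr(\Pi_b\Gamma)+C\eps\beta_b .
\end{equation}
As $\phi=\sigma^2\hat u+\hat u\tr\Gamma$, the number $\hat u$ solves \eqref{eq:fpe} up to an error $C\eps+o_P(1)$. Lemma \ref{lem:elem}-(1) gives (1), and also $\|\hat c-c_p\|_\infty\le C\eps+o_P(1)$.

For (2), apply Lemma \ref{lem:shell}-(2),(3) with $M=\Pi_b$ and use \eqref{eq:match}. Every estimator has
\[
\|\Pi_b(\hat\theta-\theta)\|^2\ge\beta_b(c_{p,b}-C\eps)-o_P(1).
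\]
Summing over $b$ with weights $1$ and $1/\max_{T_b}\lambda$ handles $\pred$ and $\est$. With $M=Z/\sqrt n$, the same lemma and \eqref{eq:row} give $L^{\ins}\ge\phi\sigma^2-\sigma^4\hat u-o_P(1)$, which handles $\ins$.

\smallskip
\noindent(\textbf{Step 2}: upper bound). Let $H$ be the differential entropy of the posterior. By \eqref{eq:match}, Lemma \ref{lem:shell}-(2) and \eqref{eq:row}, and because $p\ge\eps$,
\begin{align*}
\frac1n\tr(\Gamma_p^{-1}\Gamma)&=\sum_b\frac{\tr(\Pi_b\Gamma)}{p_b}+\frac{\tr(Z\Gamma Z^\top)}{n\sigma^2}\le\av(\hat c/p)+\phi-\sigma^2\hat u+o_P(1)\\
&=1-\hat u\av(\hat c)+\hat u\tr\Gamma+o_P(1)\le1+o_P(1).
\end{align*}
The profile $p$ ranges over a bounded number of deterministic candidates, so Lemma \ref{lem:rmt} applies to it. The relative entropy of the posterior with respect to $\cN(\bar\vartheta,\Gamma_p)$ is nonnegative, and $\det\Gamma_p=\det(P/n)/\det(\Omega_p/\sigma^2)$. Hence
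\begin{equation}\label{eq:Hup}
H\le\tfrac12\log\det(2\pi\Gamma_p)+\tfrac12\tr(\Gamma_p^{-1}\Gamma)\le\mathsf h(p)-n\sI(p)+o_P(n).
\end{equation}

\smallskip
\noindent(\textbf{Step 3}: lower bound). We compare with a reference output law, as in channel coding converses \cite{PPV}. Let $F_\vartheta$ be the density of $(Y,Y')$ given $Z$ and the signal $\vartheta$. Let $F$ be its average over $A$, and put $F_*=\varphi_{\Omega_s}(Y)\varphi_{I_n}(Y')$. Bayes' formula gives
\[
H=\log\vol A-\langle\log(F_\vartheta/F_*)\rangle+\log(F/F_*).
\]
Since $\E(F_*/F)\le1$, the last term is at least $-\log n$ with probability at least $1-1/n$. Next,
\[
\log\frac{F_\vartheta}{F_*}=\frac12\log\det\frac{\Omega_s}{\sigma^2}+\frac12Y^\top\Omega_s^{-1}Y-\frac{\|r\|^2}{2\sigma^2}+\sqrt k\,Y'\cdot\vartheta-\frac k2\|\vartheta\|^2 .
\]
The last two terms are $O_P(n^{3/4})$ uniformly on $A$, and $\langle\|r\|^2\rangle=m\sigma^2+o_P(n)$. We claim that
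\begin{equation}\label{eq:quad}
Y^\top\Omega_s^{-1}Y\le m+o_P(n).
\end{equation}

To see this, condition on $\theta$ and put $x=\sqrt n\,\diag(s)^{-1/2}\theta$. Then $\|\Pi_bx\|=\kappa_b|T_b|^{1/2}$ with $\kappa_b\le1$. The left side of \eqref{eq:quad} equals $\|\mathsf P(x,\xi/\sigma)\|^2$, where $\mathsf P$ is the rank $m$ projection onto the row space of $[Z\diag(s)^{1/2}/\sqrt n,\ \sigma I_m]$.

Because $s$ is block-constant, the law of this quantity does not change when $x$ is rotated within blocks. We may thus replace $\Pi_bx$ by $\kappa_b|T_b|^{1/2}\Pi_bg/\|\Pi_bg\|$, with $g$ an independent standard Gaussian vector. The resulting vector is within $O_P(1)$ of $\sum_b\kappa_b\Pi_bg$, which is Gaussian with covariance at most $I_n$. Gaussian concentration given $Z$ yields $\|\mathsf P(x,\xi/\sigma)\|\le\sqrt m+O_P(1)$. This proves \eqref{eq:quad}.

By Lemma \ref{lem:rmt}, we conclude that
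\begin{equation}\label{eq:Hlow}
H\ge\log\vol A-n\sI(s)-o_P(n).
\end{equation}

\smallskip
\noindent(\textbf{Step 4}). Combining \eqref{eq:volume}, \eqref{eq:Hup} and \eqref{eq:Hlow} gives $n^{-1}\log\sv(A)\le-\sJ(p,s)+o_P(1)$. The pair $(p,s)/(1+C\eps)$ is admissible. So Lemma \ref{lem:elem}-(2) gives $\cE^\#(\sR^\#(p))\le\sJ(p,s)+C\eps$, and (3) follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower} for estimators}
Under the prior, the event $\{L^\#\le t\}$ has probability bounded away from zero. For large $n$ it therefore meets the event of Proposition \ref{prop:profile}. On the intersection, $\sR^\#(p)\le t+C\eps$. By Proposition \ref{prop:exponent}-(1), we obtain the deterministic inequality
\begin{equation}\label{eq:finish}
n^{-1}\log\sv(A)\le-\cE^\#(t+C\eps)+C\eps\le-\cE^\#(t)+C(1+\delta^{-2})\eps .
\end{equation}
As $\eps$ is arbitrary, \eqref{eq:main} follows.\qed

\subsection{Proof of Theorem \ref{thm:lower} for intervals}
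Let $z=Za$. Let $\Prob_x$ be the law of the data when $\theta$ and $Y'$ are as above, but $Y$ is generated from $\theta+xa/\sqrt n$. We take $x$ bounded. For large $n$, the shifted signal then corresponds to a point of $B_n(2)$. The likelihood ratio against $\Prob_0$ is
\[
\Lambda_x=\Big\langle\exp\Big\{\frac{x\,z\cdot r}{\sigma^2\sqrt n}-\frac{x^2\|z\|^2}{2\sigma^2n}\Big\}\Big\rangle .
\]
Expectations and $o_P$ terms below refer to $\Prob_0$.

\smallskip
\noindent(\textbf{Step 1}: local mixed normality). Put
\[
r^\circ=r-(a\cdot w)z=\xi+Z(I_n-aa^\top)w .
\]
Let $\langle\cdot\rangle_\circ$ be the average defined by \eqref{eq:gibbs} with $r^\circ$ in place of $r$. It is a function of $\mathcal F=(\theta,\xi,g',Z(I_n-aa^\top))$, which is independent of $z$. Since $|a\cdot w|\le n^{-2}$ on $A$, we have $\sup_A\|r-r^\circ\|=O_P(n^{-3/2})$. The two Gibbs measures thus have density ratio $1+O_P(1/n)$, uniformly on $A$.

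Define
\[
W=\frac{\|\langle r^\circ\rangle_\circ\|^2}{\sigma^4n},\qquad\Delta=\frac{z\cdot\langle r^\circ\rangle_\circ}{\sigma^2\sqrt n},\qquad v=\frac{r^\circ-\langle r^\circ\rangle_\circ}{\sigma^2\sqrt n}.
\]
Given $\mathcal F$, we have $\Delta\sim\cN(0,W)$. By \eqref{eq:row}, $W=\hat u+o_P(1)$. We also have $\sup_A\|v\|=O_P(1)$. Lemma \ref{lem:shell}-(1) and \eqref{eq:overlap} give
\[
\big\langle\big|\|v\|^2-(\phi/\sigma^2-W)\big|\big\rangle_\circ=o_P(1),\qquad\langle|v^1\cdot v^2|\rangle_\circ=o_P(1).
\]

We now use the second moment argument for random projections \cite{DF}. Given $\mathcal F$, the first two moments of $\langle\exp(x\,z\cdot v)\rangle_\circ$ are
\[
\big\langle\exp(x^2\|v\|^2/2)\big\rangle_\circ\quad\text{and}\quad\big\langle\exp(x^2\|v^1+v^2\|^2/2)\big\rangle_\circ .
\]
So its conditional variance is $o_P(1)$, and it equals $\exp\{x^2(\phi/\sigma^2-W)/2\}+o_P(1)$. As $\|z\|^2/n=\phi+o_P(1)$, we get
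\[
\Lambda_x=\Lambda_x^*+o_P(1),\qquad\Lambda_x^*\equiv\exp(x\Delta-x^2W/2).
\]
The variables $\Lambda_x^*$ are uniformly integrable, since $W$ is tight and $\E(\Lambda_x^*\mid\mathcal F)=1$. Hence $\E(\Lambda_x^*-\Lambda_x)_+\to0$. Both variables have mean one, so
\begin{equation}\label{eq:lan}
\E|\Lambda_x-\Lambda_x^*|\to0 .
\end{equation}
In particular $\Prob_x$ is contiguous to $\Prob_0$, and $\Prob_x(L^{\ci}\le t)\to1$.

\smallskip
\noindent(\textbf{Step 2}: a lattice of alternatives). Fix an integer $N$. Put $\ell=2z_{\alpha/2}\sqrt{t+\eps}$ and $x_i=i\ell$ for $1\le i\le N$. Let $E_i$ be the event that $L^{\ci}\le t$ and $\CI$ meets $I+x_i/\sqrt n$. For large $n$ these events are disjoint. Honesty and Step 1 give $\Prob_{x_i}(E_i)\ge1-\alpha-o(1)$. By \eqref{eq:lan},
\[
N(1-\alpha)-o(1)\le\E\max_{i\le N}\Lambda_{x_i}^*=1+(N-1)\,\E\big[2\Phi(\ell\sqrt W/2)-1\big].
\]
The equality is the integral of the maximum of $N$ unit-variance normal densities with spacing $\ell\sqrt W$.

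On $\{W\le1/(t+2\eps)\}$, the bracket is at most $1-\alpha-\kappa_0$, for some $\kappa_0=\kappa_0(K,\alpha,\eps)>0$. Taking $N\ge2/\kappa_0$ gives
\[
\Prob_0\big(W>1/(t+2\eps)\big)\ge\kappa_0/2-o(1).
\]
Recall that $W=\hat u+o_P(1)$. By Proposition \ref{prop:profile}-(1), we thus have $\sR^{\ci}(p)=1/u_p\le t+C\eps$ with probability bounded away from zero. Proposition \ref{prop:profile}-(3) now yields \eqref{eq:finish} as before.\qed

\section{The example: Proof of Theorem \ref{thm:example}}

It suffices to prove the theorem with $C\eps$ in place of $\eps$, for $\eps<1/2$. Replace $(p,s)$ by $(1-\eps)(p\wedge\eps^{-1},s\wedge\eps^{-1})$. By Lemma \ref{lem:elem}-(2), no $\sR^\#$ increases, and $\sJ$ increases by at most $-\log(1-\eps)+\eps\av(s)\le C\eps$. So we may assume $s\le1/\eps$ and $\av(s/\lambda)\le1-\eps$.

\subsection{The code and the estimator}
Let $\Delta_I=\sI(s)-\sI(p)$ and $N=\lceil\exp\{n(\Delta_I-3\eps)\}\rceil$. Draw codewords $\nu_1,\dots,\nu_N$ independently from $\cN(0,\diag(s-p)/n)$. Put
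\[
d_i\equiv\|\Omega_p^{-1/2}(Y-Z\nu_i)\| .
\]
Let $\hat\imath=\hat\imath(Z,Y)$ be the smallest index minimizing $d_i$, and define
\begin{equation}\label{eq:estimator}
\hat r(Z,Y)\equiv\Omega_p^{-1}(Y-Z\nu_{\hat\imath}),\qquad\hat\theta\equiv\nu_{\hat\imath}+n^{-1}PZ^\top\hat r(Z,Y).
\end{equation}
For a sequence $\eps_n\to0$, let $\mathcal G_i$ be the event that
\begin{itemize}
\item[(a)] $\hat\imath(Z,Y+y)=i$ whenever $\|y\|\le n^{1/4}$;
\item[(b)] the three losses of $\hat\theta$ are at most $\sR^\#(p)+\eps_n$;
\item[(c)] both $n^{-1}\tr\Omega_p^{-1}$ and $n^{-1}\|\hat r(Z,Y)\|^2$ are within $\eps_n$ of $u_p$.
\end{itemize}

\begin{lemma}\label{lem:decode}
Let $U$ be uniform on $\{1,\dots,N\}$, and let $\theta=\nu_U+\cN(0,P/n)$, with all ingredients independent. If $\eps_n\to0$ slowly enough, then $\Prob(\mathcal G_U)\to1$.
\end{lemma}

\begin{proof}
Part (a) is Shannon's random coding argument. Put
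\[
\chi_i=\log\{\varphi_{\Omega_p}(Y-Z\nu_i)/\varphi_{\Omega_s}(Y)\}.
\]
Both $d_U^2$ and $Y^\top\Omega_s^{-1}Y$ are chi-square with $m$ degrees of freedom. Lemma \ref{lem:rmt} therefore gives $\chi_U=n\Delta_I+o_P(n)$. For $i\ne U$, the codeword $\nu_i$ is independent of $(Z,Y)$, so $\exp(\chi_i)$ has conditional mean one. By Markov's inequality and a union bound,
\[
\Prob\Big(\max_{i\ne U}\chi_i\ge n(\Delta_I-2\eps)\Big)\le\exp(-n\eps).
\]
Hence, with probability tending to one, $d_U^2\le2m$ and $d_i^2-d_U^2=2(\chi_U-\chi_i)\ge2n\eps$ for all $i\ne U$. Then $d_i-d_U\ge\eps\sqrt n/C$. A perturbation as in (a) changes each $d_i$ by at most $n^{1/4}/\sigma$. This proves (a).

Now put $U$ in place of $\hat\imath$ in \eqref{eq:estimator}. Given $Z$, we then have $\hat\theta-\theta\sim\cN(0,\Gamma_p)$ and $\hat r\sim\cN(0,\Omega_p^{-1})$. Moreover,
\[
\|\Gamma_p\|_{\op}\le1/(n\eps),\qquad Z\Gamma_pZ^\top=\sigma^2I_m-\sigma^4\Omega_p^{-1}.
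\]
So the quadratic forms in (b) and (c) have conditional variance $O(1/n)$. Their conditional means are given by Lemma \ref{lem:rmt}.
\end{proof}

\subsection{The set and its volume}
Let $\mathcal T=\{x:n\,x^\top P^{-1}x\ge n-n^{2/3}\}$. On $\mathcal T$,
\begin{equation}\label{eq:density}
\varphi_{P/n}\le\exp\{-\mathsf h(p)+n^{2/3}\}.
\end{equation}
In Lemma \ref{lem:decode}, the marginal law of $\theta$ is $\cN(0,\diag(s)/n)$. Our bounds on $s$ give $\Prob(\theta\in\Theta)\to1$. Thus, for some $\delta_n\to0$, the event
\[
\mathcal G_U\cap\{\theta\in\Theta\cap(\nu_U+\mathcal T)\}
\]
has probability at least $1-\delta_n^2$. Fix a codebook for which this bound holds conditionally, and put
\[
A_i\equiv\big\{\theta\in\Theta\cap(\nu_i+\mathcal T):\Prob_\theta(\mathcal G_i)\ge1-\delta_n\big\},\qquad A\equiv\bigcup_iA_i .
\]
By (a), the sets $A_i$ are disjoint once $\delta_n<1/2$. By Markov's inequality and \eqref{eq:density},
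\[
1-\delta_n\le\Prob(\theta\in A_U)=\frac1N\sum_i\int_{A_i}\varphi_{P/n}(\theta-\nu_i)\,\mathrm d\theta\le\frac{\vol A}{N}\exp\{-\mathsf h(p)+n^{2/3}\}.
\]
With \eqref{eq:volume}, this gives $n^{-1}\log\sv(A)\ge-\sJ(p,s)-3\eps-o(1)$. We have proved (1), and (3) for the three risks.

\subsection{The intervals}
We invert a conditional randomization test \cite{CFJL}; a similar inversion is used for the Lasso in \cite{CMW}. Fix a unit vector $a$. Let $z=Za$ and $b_0=a\cdot\theta$. Draw an independent $\tilde z\sim\cN(0,I_m)$. For $b\in\R$, set
\[
\tilde Z\equiv Z+(\tilde z-z)a^\top,\qquad\tilde Y_b\equiv Y+b(\tilde z-z),\qquad r_b\equiv\hat r(\tilde Z,\tilde Y_b).
\]
Let $\CI$ be the closed convex hull of the values $b$ that satisfy both
\begin{equation}\label{eq:tests}
|z\cdot\tilde Y_b|\le z_{1/(2n)}\|\tilde Y_b\|,\qquad|z\cdot r_b|\le z_{(\alpha-1/n)/2}\|r_b\| .
\end{equation}

\noindent(\emph{Coverage}). We have $\tilde Y_{b_0}=\tilde Z\theta+\xi$. So $(\tilde Z,\tilde Y_{b_0})$ has the law of $(Z,Y)$ and is independent of $z$. The two conditions therefore fail at $b_0$ with probabilities at most $1/n$ and $\alpha-1/n$. This proves (2) for every $\theta\in\R^n$.

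\smallskip
\noindent(\emph{Length}). Let $\theta\in A_i$. The following estimates are uniform in $\theta$, $i$ and $a$. We have $z\cdot(\tilde z-z)=-m(1+o_P(1))$, while $z\cdot\tilde Y_{b_0}$, $\|\tilde Y_{b_0}\|$ and $\|\tilde z-z\|$ are $O_P(\sqrt n)$. So all $b$ that satisfy the first condition in \eqref{eq:tests} obey
\[
|b-b_0|=O_P\big(\sqrt{\log n/n}\big),\qquad\|\tilde Y_b-\tilde Y_{b_0}\|=O_P(\sqrt{\log n}).
\]
With probability tending to one, $\mathcal G_i$ holds for $(\tilde Z,\tilde Y_{b_0})$, and by (a) the decoder returns $i$ at all these $b$. Writing $\tilde\Omega_p$ for $\Omega_p$ computed from $\tilde Z$, we then have
\[
r_b=r_{b_0}+(b-b_0)\tilde\Omega_p^{-1}(\tilde z-z).
\]
By (c), $\|r_b\|=\sqrt{nu_p}\,(1+o_P(1))$ uniformly over these $b$. On the same set, $z\cdot r_b$ is affine in $b$ with slope
\[
z^\top\tilde\Omega_p^{-1}(\tilde z-z)=-\tr\tilde\Omega_p^{-1}+O_P(\sqrt n)=-nu_p(1+o_P(1)),
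\]
because $z$ is independent of $(\tilde Z,\tilde z)$. The second condition in \eqref{eq:tests} now gives
\[
|\CI|\le2z_{\alpha/2}(1+o_P(1))/\sqrt{nu_p}.
\]
That is, $L^{\ci}\le\sR^{\ci}(p)+o_P(1)$, which completes (3).

\subsection{The remaining claims}
If $p=s=\lambda$, omit the initial truncation and use the single codeword $0$. Then \eqref{eq:estimator} is $\Sigma^{1/2}\hat\mu_{\sigma^2}$. A uniform point of $\Theta$ can be written as $(1+o_P(1))\theta'$ with $\theta'\sim\cN(0,\Sigma/n)$. Passing from $\theta'$ to this point changes $Y$ by $o_P(\sqrt n)$ and $\hat\theta-\theta$ by $o_P(1)$. So, after enlarging $\eps_n$, the event $\mathcal G_1$ has probability tending to one under the uniform prior. By Markov's inequality, $\Prob_\theta(\mathcal G_1)\to1$ uniformly on a set of relative volume tending to one. The analysis of the intervals is unchanged.

For the last claim, choose an admissible pair with $\sR^\#(p)\le t-\eps$ and $\sJ(p,s)\le\cE^\#(t-\eps)+\eps$, where $\eps<\delta/2$. The construction attains level $t$ on a set with
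\[
n^{-1}\log\sv(A)\ge-\cE^\#(t)-C(1+\delta^{-2})\eps,
\]
by Proposition \ref{prop:exponent}-(1). Let $\eps\to0$ slowly with $n$.\qed

\section{Proofs for Section \ref{sec:cv}}\label{sec:last}

\begin{proof}[Proof of Corollary \ref{cor:most}]
We have $\sR_*^\#-\sR^\#(0)\ge1/C$. So Theorem \ref{thm:lower} applies at $t=\sR_*^\#-\eps$ when $\eps$ is small. Now use Proposition \ref{prop:exponent}-(2).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:noiseless}]
Let $\mathsf P$ be the projection onto the row space of $X$. For fixed $\eps>0$, we have $\|\mathsf P\mu_0\|^2\le\phi+\eps$ with probability tending to one, uniformly on $B_n(1)$. Given $X$ and the randomization, the estimator depends on $\mu_0$ only through $\mathsf P\mu_0$. On each fiber of $\mathsf P$, the signals with loss at most $t$ thus lie in a ball of radius $\sqrt t$. Fubini's theorem gives
\[
(1-o(1))\vol A\le\vol B_m\big(\sqrt{\phi+\eps}\big)\,\vol B_{n-m}\big(\sqrt t\big).
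\]
Stirling's formula and $\eps\to0$ give the bound.

For sharpness, add independent Gaussian noise of fixed small variance $\sigma^2$ to $Y$, and apply Theorem \ref{thm:example}. As $\sigma^2\to0$, we have $R_*\to1-\phi$, and the exponent in Proposition \ref{prop:exponent}-(3) tends to $\frac{1-\phi}2\log\frac{1-\phi}t$. A diagonal argument finishes the proof.
\end{proof}

\end{document}
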